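# Restarted GMRES for the Helmholtz equation: diffusion and the need for a complex shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze restarted GMRES, with any fixed restart length $m\ge2$, for the finite difference Helmholtz equation with a localized source and a fixed number of points per wavelength. The medium is homogeneous near the source, and waves are absorbed by a layer whose damping term is of the order of the wavenumber $k$. Without a preconditioner, or with an exactly inverted Laplacian carrying a definite real shift of order $k^2$, the residual after $j$ cycles has exact order $j^{-1/4}$ and the relative error stays above $1/2$ for all $j\le ck^2/\log k$. For a homogeneous medium surrounded by the layer, this count is sharp up to logarithms, whereas full GMRES needs only $O(k\log k)$ iterations. For a complex shift of order $k^2$ we prove the same decay law for $ck$ cycles. For a point source in a cube with first-order absorbing boundary conditions and no preconditioner, we prove it for $ck^{4/3}$ cycles.

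**Key words.** Helmholtz equation, shifted Laplacian, restarted GMRES, harmonic Ritz values, Faber series, lower bounds

**AMS subject classifications.** 65F08, 65F10, 65N22, 30E10

## 1. Introduction

Let
$$Ax=b\tag{1.1}$$
be a discretization of the Helmholtz equation with wavenumber $k$ and absorption near the boundary. Such systems are large, indefinite and nonnormal. They are commonly solved by GMRES [18] with a Laplace-type preconditioner. The Laplacian itself was proposed in [3], a real shift in [16], and the complex shifted Laplacian (CSL) in [12].

The complex shift has prevailed. Its usual justification is that the preconditioned spectrum lies in a disk [19], but this disk has the origin on its boundary. Convergence independent of $k$ is known for sufficiently small shifts of order $k$ [14], while multigrid requires shifts of order $k^2$ [4]. A stationary iteration that bridges this gap with $O(k)$ shifted solves is analyzed in [6].

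Since iteration counts grow with $k$, storing and orthogonalizing the Krylov basis becomes expensive. García Ramos, Sète and Nabben [15] reduce this cost with a Faber polynomial preconditioner, and they also test restarts. With the CSL and a point source in a square, GMRES(20) needs about $k$ iterations, hardly more than full GMRES [15, Tables 4.5 and 4.6]. This raises two questions. How does restarted GMRES move a wave away from its source? And is the complex shift needed for a count of order $k$?

Existing theory does not answer them. Field of values estimates [10, 11] give upper bounds only, and the harmonic Ritz analysis in [9] concerns plateaus caused by near-resonances. The dynamics of restarts has mainly been studied for a fixed normal matrix, from Akaike [1] and Forsythe [13] to the recent resolution of Forsythe's conjecture [5]; see also [2]. The closest result is that of Vecharynski and Langou [20]: for a normal matrix, no cycle gives a better residual reduction than the preceding one. It does not say how quickly the method slows down for a given source, and it fails for general nonnormal matrices.

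We show that restarted GMRES acts like a heat flow. Near the origin, the product of its first $j$ residual polynomials is a Gaussian of width $j^{-1/2}$. The main part of the residual therefore spreads over about $\sqrt j$ wavelengths, and faster transport requires an imaginary part in the shift. Under the assumptions of Section 2, this gives a lower bound of order $k^2/\log k$ for real shifts and for no preconditioner. The bound holds for every radiating source of fixed finite support on the grid, including the usual point source.

The proof starts from the inequality of [20]. We make it quantitative, with the exact constant for Gaussian residuals, and show that it survives the nonnormality for almost $k^2$ cycles.

Section 2 states the results. Section 3 studies single cycles and the unbounded grid. Section 4 proves the main theorem, and Section 5 treats first-order absorbing boundary conditions. Conclusions follow in Section 6, and two auxiliary estimates are proved in the appendices.

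## 2. The Helmholtz equation and the shifted Laplace preconditioners

Let $\Omega\subset\mathbb R^d$ be a bounded domain containing the origin, and consider
$$-\Delta u-s(x)\bigl(k^2+\mathrm ik\gamma(x)\bigr)u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
The function $s$ is bounded with $s\ge s_0>0$ and may be discontinuous. The damping $\gamma\ge0$ is Lipschitz on $\mathbb R^d$. Both are independent of $k$, and $s=1$, $\gamma=0$ near the origin.

We use the $(2d+1)$-point scheme on $\Omega\cap h\mathbb Z^d$, with $kh=\omega\in(0,1)$ fixed. This gives
$$A=L-k^2S-\mathrm ikSD,\qquad S=\operatorname{diag}(s),\quad D=\operatorname{diag}(\gamma),$$
where $L$ discretizes $-\Delta$. We assume that $A$ is nonsingular and precondition from the right by
$$M=S+\zeta k^{-2}A,\qquad \operatorname{Im}\zeta\ge0 .$$
Up to scalar factors, this family contains:

- no preconditioner apart from diagonal scaling, for $\zeta=0$;
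- the real shifted Laplacian $L+\sigma k^2S-\mathrm ikSD$ with $\sigma>0$, for $\zeta=1/(1+\sigma)$;
- the CSL $A-\mathrm i\beta k^2S$ with $\beta>0$, for $\zeta=\mathrm i/\beta$.

Residuals are minimized in the norm $\|S^{-1/2}\cdot\|$. Equivalently, Euclidean GMRES is applied to
$$B=\psi(T),\qquad \psi(z)=\frac z{1+\zeta z},\qquad T=k^{-2}S^{-1/2}AS^{-1/2}=H-\mathrm i\Gamma .$$
Here $\Gamma=D/k$, and $H$ is Hermitian with spectrum in $J=[-1,\,4d/(\omega^2s_0)-1]$. Since $\gamma$ is Lipschitz,
$$\|\Gamma\|=O(k^{-1}),\qquad \|TT^*-T^*T\|=O(k^{-2}).\tag{2.1}$$

We let $\zeta$ vary in a compact set $Z$ on which $\operatorname{Im}\zeta\ge0$ and $\psi$ has no pole in $J$. This admits the three cases above. It excludes the unshifted Laplacian ($\zeta=1$) and shifts of $A$ of size $o(k^2)$.

Near the origin, $T$ coincides with the operator $H_0$ on $\ell^2(\mathbb Z^d)$ with symbol
$$\lambda(\xi)=\omega^{-2}\sum_{l=1}^d(2-2\cos\xi_l)-1 .$$
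The source $b\in\ell^2(\mathbb Z^d)$ is a fixed unit vector of finite support. As $0$ is not a critical value of the symbol, the spectral measure $\mu$ of $b$ for $H_0$ has a smooth density $w$ near $0$. We assume that $b$ *radiates*, meaning $w(0)>0$. A point source does.

Throughout, arithmetic is exact and the initial guess is zero. We write $x_j$ for the iterate of GMRES($m$) after $j$ cycles and $r_j=S^{-1/2}(b-Ax_j)$. Positive constants $c,C$ may depend on $m,\omega,b,Z,\Omega,s,\gamma$, but not on $k$, $j$ or $\zeta$.

**Theorem 2.1.** *Let $m\ge2$. Under the above assumptions, for all large $k$, all $\zeta\in Z$ and*
$$1\le j\le c\,\min\Bigl\{\frac{k^2}{\log k},\ \frac k{\operatorname{Im}\zeta}\Bigr\},$$
*we have*
$$c\,j^{-1/4}\le\|r_j\|\le C\,j^{-1/4},\qquad \|S^{1/2}(x-x_j)\|\ge\tfrac12\|S^{1/2}x\| .$$

Within this family, an iteration count $O(k)$ is thus possible only if $\operatorname{Im}\zeta$ stays away from zero. For comparison we record elementary upper bounds, proved in Appendix A.

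**Proposition 2.2.** *Let $m\ge2$, $s\equiv1$, and $\gamma>0$ on $\partial\Omega$. For large $k$ we have $\|T^{-1}\|\le Ck$. Moreover, GMRES($m$) halves any residual in $Ck^2$ cycles, and full GMRES does so in $Ck$ iterations.*

In this situation and for real $\zeta$, a fixed relative error below $1/2$ takes between $ck^2/\log k$ and $Ck^2\log k$ restarted iterations. Without restarts it takes $O(k\log k)$.

Our last result concerns the boundary condition $\partial_nu-\mathrm iku=0$ on the unit cube with a point source at the center, as in model problem 3 of [15]. Let $N=1/h$ be even. Second-order differences with ghost points give
$$T=\omega^{-2}(T_1\oplus\dots\oplus T_1)-I,\qquad T_1=H_1-2\mathrm i\omega\,(e_0e_0^T+e_Ne_N^T).\tag{2.2}$$
Here $\oplus$ is the Kronecker sum, and $H_1=\operatorname{tridiag}(-1,2,-1)$ with the off-diagonal entries of the first and last rows doubled. We use the trapezoidal inner product, for which $H_1$ is self-adjoint. The estimates (2.1) now fail.

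**Theorem 2.3.** *Let $m\ge2$. Unpreconditioned GMRES($m$) for (2.2) with the unit point source satisfies $cj^{-1/4}\le\|r_j\|\le Cj^{-1/4}$ for all large $k$ and $1\le j\le ck^{4/3}$.*

## 3. The restart polynomials

### 3.1. A single cycle

Inner products are linear in the first argument, and $|p|$ denotes the norm of the coefficient vector of a polynomial $p$. A cycle has the form
$$r_{j+1}=p_j(B)r_j,\qquad p_j(z)=\prod_{l=1}^m(1-\alpha_{jl}z),$$
where the nonzero $\alpha_{jl}$ are the reciprocals of the harmonic Ritz values. Minimality means that
$$\langle f(B)r_j,r_{j+1}\rangle=f(0)\|r_{j+1}\|^2\qquad(\deg f\le m).\tag{3.1}$$
We put
$$\rho_j=\|r_j\|^2,\quad \delta_j=\log\frac{\rho_j}{\rho_{j+1}},\quad \varepsilon_j=\|r_j-r_{j+1}\|,\quad \ell_j=\max_l|\alpha_{jl}|,$$
so that $\varepsilon_j^2=\rho_j-\rho_{j+1}\le\rho_j\delta_j$.

For $u=(I+\zeta T)v$ we have $Bu=Tv$, and hence
$$\operatorname{Im}\langle u,Bu\rangle=\operatorname{Im}\zeta\,\|Tv\|^2+\langle\Gamma v,v\rangle\ge0.\tag{3.2}$$

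**Lemma 3.1.** *Let $B$ be bounded and injective with $\operatorname{Im}\langle u,Bu\rangle\ge0$ for all $u$. Let $m\ge2$ and $r_{j+1}\ne0$.*

(a) *We have $\alpha_{jl}=\langle u,Bu\rangle/\|Bu\|^2$ for $u=\prod_{l'\ne l}(I-\alpha_{jl'}B)r_j$. In particular $\operatorname{Im}\alpha_{jl}\ge0$.*

(b) *If $\ell_j>0$, then $\|B(B-\mathrm i/\ell_j)^{-1}r_j\|\le5\varepsilon_j$.*

(c) *We have $\|Br_j\|\le6\|B\|\varepsilon_j$.*

*Proof.* (a) The vector $r_{j+1}=u-\alpha_{jl}Bu$ is orthogonal to $Bu$.

(b) Let $z=\mathrm i/\ell_j$ and $R=B(B-z)^{-1}$. The hypothesis gives $\|Rv\|^2\le\operatorname{Re}\langle Rv,v\rangle$. This is equivalent to $\|2R-I\|\le1$, so it also holds for $R^*$.

By (3.1), $R(r_{j+1}-p_j(z)r_j)$ is orthogonal to $r_{j+1}$. With $a=\langle Rr_{j+1},r_{j+1}\rangle$, this gives
$$|1-1/p_j(z)|\,|a|=|\langle r_j-r_{j+1},R^*r_{j+1}\rangle|\le\varepsilon_j|a|^{1/2}.$$
By (a), $|p_j(z)|^2\ge2$. Hence $\|Rr_{j+1}\|\le|a|^{1/2}\le4\varepsilon_j$, and (b) follows since $\|R\|\le1$.

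(c) Let $X=\mathrm iB/\|B\|$, so that $0\le X+X^*\le2I$. The Cauchy–Schwarz inequality for this form gives
$$\operatorname{Re}\langle X^2v,v\rangle+\|Xv\|^2=\operatorname{Re}\langle(X+X^*)Xv,v\rangle\le\tfrac12\|Xv\|^2+2\operatorname{Re}\langle Xv,v\rangle .$$
Therefore
$$\operatorname{Re}\langle(2X-X^2)v,v\rangle\ge\tfrac12\|Xv\|^2,\qquad\|(2X-X^2)v\|\le3\|Xv\|.\tag{3.3}$$
Take $v=r_j$, and note that $|\langle(2X-X^2)r_j,r_j\rangle|\le\varepsilon_j\|(2X-X^2)r_j\|$ by (3.1). ∎

### 3.2. The unbounded grid

We call the case $T=H_0$ the *free problem*. In all cases we write
$$q_j(z)=\prod_{i<j}p_i(\psi(z)),\qquad r_j=q_j(T)b,\qquad d\mu_j=|q_j|^2d\mu .$$
The first task is to keep the harmonic Ritz values from approaching the origin too quickly.

**Proposition 3.2.** *For the free problem, $\sum_{i<j}\delta_i\le C\log(j+1)$, and $\ell_j\le C_\tau(j+1)^\tau$ for every $\tau>0$.*

*Proof.* By (3.1) and normality,
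$$\rho_{j+1}=\langle r_j,p_{j+1}(B)^*r_{j+1}\rangle\le(\rho_j\rho_{j+2})^{1/2}.$$
So $\delta_j$ is nonincreasing, as in [20].

Let $I_0$ be a closed interval around $0$ on which $c\le w\le C$. A polynomial $P$ of degree $n$ satisfies $\max_E|P'|\le Cn^2\max_E|P|$ on a continuum $E$, with $C$ depending only on its capacity [17]. Taking $E=\psi(I_0)$, we obtain
$$1\le\max_{I_0}|q_j|^2\le Cj^2\rho_j\le Cj^2\qquad(j\ge1).$$
This proves the first claim and gives $\delta_j\le Cj^{-1}\log(j+1)$.

The Bernstein–Walsh inequality now bounds $\prod_{i<j}|p_i(\mathrm i)|$ by $e^{Cj}$. Since $\operatorname{Im}\alpha_{il}\ge0$, we get
$$\sum_{i<j}\log(1+\ell_i^2)\le Cj.\tag{3.4}$$

Let $N_j=1+j+\sum_{i<j}\ell_i^2$ and $a=cN_j^{-1/2}$. On $[-a,a]$, the function $\log|q_j|$ differs from a linear function by at most $C$. As $\cosh$ increases on $[0,\infty)$, it follows that $\mu_j(|\lambda|\ge a/2)\ge c\rho_j$. Lemma 3.1(b) then yields $\min\{1,\ell_j^2/N_j\}\le C\delta_j$. Hence
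$$\ell_j^2\le C\delta_jN_j\qquad(j\ge j_1)\tag{3.5}$$
for some $j_1$. The $\ell_j$ with $j<j_1$ are bounded, by continuity in $\zeta$.

Fix a large $n$, and call $j<n$ exceptional if $\ell_j>n^\tau$. By (3.4), at most $Cj/(\tau\log n)$ of the first $j$ indices are exceptional. Since $\delta_j$ is nonincreasing, summation by parts gives
$$\sum_{j\text{ exceptional}}\delta_j\le\frac C{\tau\log n}\sum_{j<n}\delta_j\le\frac C\tau .$$
At an exceptional index, $N_{j+1}\le(N_j+1)(1+C\delta_j)$. At any other index, $N_{j+1}\le N_j+1+n^{2\tau}$. Thus $N_n\le C_\tau n^{1+2\tau}$, and (3.5) gives $\ell_n^2\le C_\tau n^{2\tau}\log n$. As $\tau$ is arbitrary, the proof is complete. ∎

## 4. Gaussian residuals and the proof of Theorem 2.1

### 4.1. Localization by Faber series

Choose a compact interval $J'$ that contains $J$ in its interior and contains no pole of $\psi$ for any $\zeta\in Z$. Let $\mathcal E_y$ be the closed ellipse on which the Green function of $J'$ is at most $y$.

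If $X$ is a product of factors $f(T)$ and $f(T)^*$, its *symbol* $X(\lambda)$ is the corresponding product of $f(\lambda)$ and $\overline{f(\lambda)}$. Grid functions are extended by zero. The next lemma uses the polynomial approximation argument of [8].

**Lemma 4.1.** *There is $C_0$ such that the following holds for $\mathcal E=\mathcal E_{C_0k^{-1}\log k}$ and large $k$. If $X$ has at most six factors, each $f$ being analytic and bounded by $k^3$ on $\mathcal E$, then*
$$\|Xb-X(H_0)b\|+\|\Gamma^{1/2}Xb\|\le k^{-40}.$$

*Proof.* The numerical range $W(T)$ lies in $\mathcal E_{C/k}$, and by [7],
$$\|f(T)\|\le(1+\sqrt2)\max_{W(T)}|f|.\tag{4.1}$$
Truncate the Faber series of each $f$ on $J'$, which is its Chebyshev series, at degree $\lfloor c_1k\rfloor$. For small $c_1$, the resulting product does not move $b$ out of the region where $T=T^*=H_0$. For large $C_0$, each truncation error on $\mathcal E_{C/k}$ is at most $k^{-60}$. ∎

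In particular, $\langle B^lb,B^{l'}b\rangle$ tends to its free value as $k\to\infty$. The free Gram matrices are nonsingular, so any fixed number of cycles converges to the free cycles, uniformly in $\zeta$.

### 4.2. Splitting a residual

Let $\Lambda$ be a large parameter. Until the induction in Section 4.4 is complete, the symbols $\lesssim$ and $O(\cdot)$ may hide a factor $\Lambda^C$, while $c$ and $C$ do not depend on $\Lambda$. We consider
$$\Lambda^{C_*}\le j\le j_*:=\Lambda^{-C_*}\min\{k^2/\log k,\ k/\operatorname{Im}\zeta\}.$$
First $C_*$ is chosen large compared with the hidden exponents, which do not depend on it. Then $\Lambda$ is taken large, and then $k$. All arguments also apply to the free problem, with $k=\infty$ and the spectral theorem in place of Lemma 4.1.

Let $q=\prod(1-\alpha\psi)$ have at most $2mj$ factors, all with $|\alpha|\le\Lambda$. For $|z|\le c/\Lambda$,
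$$\log q(z)=-tz-\tfrac12z^2\sum(\alpha^2-2\zeta\alpha)+\mathcal R(z),\qquad t=\sum\alpha,\quad|\mathcal R(z)|\le Cj\Lambda^3|z|^3.\tag{4.2}$$
Put $Y=\operatorname{Re}t$ and $K=\operatorname{Re}\sum(\alpha^2-2\zeta\alpha)$, so that $K\lesssim j$. We call $q$ *Gaussian* if
$$K\ge j/\Lambda,\qquad|Y|\le\Lambda\sqrt j,\qquad|\operatorname{Im}t|\le k/\Lambda .$$
Nothing is assumed about the size of $q$ away from the origin. The part of the residual with those frequencies may therefore enter the absorbing layer, and we separate it off.

**Lemma 4.2.** *Let $q$ be Gaussian and $v=q(T)b$. There are a positive measure $\nu$ on $J$ and an operator $G$ commuting with $T$, with $\|G\|\lesssim1$, such that the following holds for $v^\sharp=GBv$.*

(a) *If $X$ is a product of at most four factors as above, with $|f|\lesssim1$ on $\mathcal E$, then*
$$\langle Xv,v\rangle=\int X\,d\nu+\langle Xv^\sharp,v^\sharp\rangle+O(j^{-10})\|v\|^2 .$$

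(b) *With $x=\sqrt K(\lambda+Y/K)$ and $0\le l\le6$,*
$$\int x^l\,d\nu=w(0)e^{Y^2/K}K^{-1/2}\Bigl(\int_{\mathbb R}x^le^{-x^2}dx+O(j^{-1/2})\Bigr).$$

(c) *We have $\langle\Gamma v,v\rangle\lesssim k^{-1}\|Bv\|^2$.*

*Proof.* Let $a=\Lambda^{-5}$, and let $F$ be the multiple of
$$\int_{-a}^a\exp\bigl(-\Lambda^{12}j(z-u)^2\bigr)\,du$$
with $F(0)=1$. Define
$$g=Fq,\qquad d\nu=|g|^2d\mu,\qquad G=\bigl((1-F)/\psi\bigr)(T).$$
Then $v=g(T)b+v^\sharp$.

Write $z=\lambda+\mathrm iy$. We have $|F(z)|\le2e^{\Lambda^{12}jy^2}$, with an additional factor $e^{-\Lambda^2j}$ if $|\lambda|\ge2a$. Moreover, $|F|\le3$ on $W(T)$ and on the disk $|z|\le a/4$, and $|1-F|\le e^{-j}$ on $[-a/2,a/2]$. The Schwarz lemma and (4.1) give $\|G\|\lesssim1$.

Let $z\in\mathcal E$. For $|\lambda|\ge2a$ we use $|q|\le(C\Lambda)^{2mj}$. For $|\lambda|\le2a$, (4.2) and Young's inequality give
$$\log|q(z)|\le-\tfrac14K\lambda^2+\Lambda^C(1+jy^2)+k|y|/\Lambda .$$
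Since $|y|\le Ck^{-1}\log k$ and $j\le j_*$, both $F$ and $g$ are bounded by $k^2$ on $\mathcal E$. The same bounds show that $|(1-F)g|\le\exp(-j/\Lambda^C)$ on $J$.

For $|\lambda|\le j^{-2/5}$, the density of $\nu$ is
$$w(0)e^{-2Y\lambda-K\lambda^2}\bigl(1+O(|\lambda|+j|\lambda|^3)\bigr).$$
The remaining mass is at most $\exp(-j^{1/5}/\Lambda^C)$. This proves (b). Since $\|F(T)\|\le C$, Lemma 4.1 and (b) also give $\|v\|\gtrsim j^{-1/4}$ and $\|Bv\|\gtrsim j^{-3/4}$.

For (a), insert $v=g(T)b+v^\sharp$. The term $\langle Xg(T)b,g(T)b\rangle$ is evaluated by Lemma 4.1. One cross term equals $\langle(I-F(T))^*Xg(T)b,v\rangle$, which is $O(j^{-11})\|v\|$ by Lemma 4.1 and the bound on $(1-F)g$. The other is treated in the same way with $X^*$.

Finally, $\|\Gamma^{1/2}v\|\le k^{-40}+Ck^{-1/2}\|v^\sharp\|$, which gives (c). ∎

### 4.3. Bounding the next polynomial

The estimates (2.1) are useful only for polynomials with bounded coefficients. We must therefore show that the next least-squares problem is well conditioned.

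**Lemma 4.3.** *Suppose that $q_{j+1}$ is Gaussian and $\delta_j\lesssim1/j$. Then*
$$\|f(B)r_{j+1}\|\gtrsim j^{-1/2}|f|\,\|r_{j+1}\|\qquad(\deg f\le m,\ f(0)=0).\tag{4.3}$$
*Moreover, $\varepsilon_{j+1}\le2\varepsilon_j$, $|p_{j+1}|\lesssim1$, and*
$$\|p_{j+1}(B)^*r_{j+1}\|^2=\rho_{j+2}\bigl(1+O(k^{-2}j^{-1}+j^{-10})\bigr).\tag{4.4}$$

*Proof.* Write $v=r_{j+1}$ and $\sigma=j^{-1/2}$, and rescale so that $\|v\|=1$. Lemma 3.1(c) gives $\|Bv\|\lesssim\sigma$, so $\|v^\sharp\|\lesssim\sigma$. By Lemma 4.2,
$$\int|\lambda|^l\,d\nu\lesssim\sigma^l\quad(l\le6),\qquad\int\lambda^2\,d\nu\gtrsim\sigma^2.$$

For $\deg f\le m$, the commutator of $f(B)$ and $f(B)^*$ has symbol zero. By (2.1) its norm is at most $Ck^{-2}|f|^2$. Thus
$$\|f(B)^*v\|^2=\|f(B)v\|^2+O\bigl(|f|^2(k^{-2}\sigma^2+j^{-10})\bigr).\tag{4.5}$$
If $f(0)=0$, then (3.1) gives
$$|\langle f(B)v,v\rangle|=|\langle r_j-v,f(B)^*v\rangle|\le\varepsilon_j\|f(B)^*v\|.\tag{4.6}$$

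Let $f=f_1z+f_2z^2+\cdots$ and $\mathcal N=\sigma^{-1}\|f(B)v\|+\sigma|f|$. We prove $|f|\lesssim\mathcal N$ by induction on the degree. Lemma 4.2(a) with $X=f(B)^*f(B)$ gives $|f_1|\lesssim\mathcal N$.

Write $f=f_1z+z\hat f$, so that $\hat f(0)=0$. Then $\|B\hat f(B)v\|\lesssim\sigma\mathcal N$, and hence $\|\hat f(B)v^\sharp\|\lesssim\sigma\mathcal N$. Therefore
$$\langle B\hat f(B)v,v\rangle=f_2\int\lambda^2\,d\nu+O(\sigma^2\mathcal N).$$
The left-hand side is $O(\sigma^2\mathcal N)$ by (4.5), (4.6) and $k^{-1}\le\sigma$. So $|f_2|\lesssim\mathcal N$. Using Lemma 4.2(a) again,
$$\|\hat f(B)v\|\lesssim\sigma|f_2|+\sigma^2|f|+\sigma\mathcal N\lesssim\sigma\mathcal N .$$
The induction hypothesis gives $|\hat f|\lesssim\mathcal N$, as required. Absorbing the term $\sigma|f|$ proves (4.3).

Now take $f=1-p_{j+1}$, for which $\|f(B)v\|^2=\langle f(B)v,v\rangle=\varepsilon_{j+1}^2$. By (4.3) and (4.5), $\|f(B)^*v\|\le2\varepsilon_{j+1}$. Then (4.6) gives $\varepsilon_{j+1}\le2\varepsilon_j$, and (4.3) gives $|f|\lesssim1$. Finally, (4.5) for $p_{j+1}$ is (4.4). ∎

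### 4.4. The induction

Let $t_j,Y_j,K_j$ be the parameters of $q_j$. We prove for $j_0\le j\le j_*$ that
$$\max_{i\le j}\ell_i\le\Lambda,\quad \delta_jK_j\le\Lambda,\quad K_j\ge\frac{2j}\Lambda,\quad |Y_j|\le\frac{\Lambda\sqrt j}2,\quad \operatorname{Im}t_j\le\frac k{2\Lambda}.\tag{4.7}$$

*The starting index.* Consider the free problem, and let $n=\lceil\Lambda^{C_*}\rceil$. By Proposition 3.2 there is $j_0\in[n,n^2]$ with $j_0\delta_{j_0}\le C$. Also $\ell_i\le\Lambda^{1/5}$ for $i\le n^2$, so $K_{j_0}\le\Lambda^{1/2}j_0$.

By Lemma 3.1(c), at least $99\%$ of the mass of $\mu_{j_0}$ lies in $[-a,a]$, where $a=Cj_0^{-1/2}$. Its density at some point of $[-a,a]$ is therefore at least $49$ times its density at some point of each interval $\pm[2a,3a]$. By (4.2), this density on $[-3a,3a]$ equals $w(0)\exp(-2Y_{j_0}\lambda-K_{j_0}\lambda^2)$ up to a factor close to one. Hence $K_{j_0}\ge cj_0$ and $|Y_{j_0}|\le3aK_{j_0}$.

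Thus (4.7) holds at $j_0$ with room to spare. By the remark after Lemma 4.1, the same is true of the bounded problem for large $k$.

Assume now that (4.7) holds from $j_0$ to $j$, where $j+1\le j_*$. Then $\delta_j\lesssim1/j$. Also, $q_j$ remains Gaussian after multiplication by up to $2m+1$ factors with $|\alpha|\le\Lambda$.

*Step 1: mass and center.* We have $\|r_j^\sharp\|^2\lesssim\rho_j/j$ and $|\langle Br_j,r_j\rangle|\le\varepsilon_j\|Br_j\|\lesssim\rho_j/j$. Lemma 4.2(a) with $X=I$ and $X=B$ gives
$$\nu(J)=\rho_j\bigl(1+O(1/j)\bigr),\qquad\int\lambda\,d\nu=O(\rho_j/j).$$
By Lemma 4.2(b),
$$|Y_j|\lesssim1,\qquad\eta_j:=\log\frac{\rho_j\sqrt{K_j}}{w(0)\sqrt\pi}=O(j^{-1/2}).\tag{4.8}$$
Lemma 4.3 gives $\delta_{j+1}\le5\delta_j$ and $\ell_{j+1}\lesssim1$. So (4.8) also holds at $j+1$ and $j+2$.

*Step 2: the new harmonic Ritz values.* Apply Lemma 4.2 to $r_{j+1}$ in parts (b) and (c) of Lemma 3.1. For $\ell=\ell_{j+1}$ we use $|\psi/(\psi-\mathrm i/\ell)|^2\ge c(\ell^2\lambda^2-\ell^4\lambda^4)$. This gives
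$$1+\ell_{j+1}^2\le C\delta_{j+1}K_{j+1},\tag{4.9}$$
with $C$ independent of $\Lambda$. In particular $\ell_{j+1}^2\le C\Lambda\le\Lambda^2$.

Next let $u$ be as in Lemma 3.1(a). The vector $v=(I+\zeta T)^{-1}u=(I-\zeta B)u$ comes from a Gaussian function. By (3.2) and Lemma 4.2(c),
$$\operatorname{Im}\alpha_{jl}=\operatorname{Im}\zeta+O(1/k).\tag{4.10}$$
Summing from $j_0$ to $j$ gives $\operatorname{Im}t_{j+1}\le k/(2\Lambda)$.

*Step 3: each cycle slows down the next.* Let $P=p_{j+1}(B)$, and put
$$\theta=\frac{\rho_{j+1}}{\|P^*r_{j+1}\|^2}=1+O(1/j),\qquad V=I-\theta P^*p_j(B).$$
By (3.1), $\|Vr_j\|^2=\rho_j-\rho_{j+1}^2/\|P^*r_{j+1}\|^2$. Using $1-x\le-\log x$ and (4.4), we obtain
$$\|Vr_j\|^2/\rho_j\le\delta_j-\delta_{j+1}+O(k^{-2}j^{-1}+j^{-10}).\tag{4.11}$$

Write $y=Y_{j+2}-Y_j$ and $\Delta_j=(K_{j+2}-K_j)/K_j=O(1/j)$. The symbol of $V$ satisfies
$$|V(\lambda)|\ge\bigl|1-\theta|q_{j+2}/q_j|\bigr|=|\varphi(\lambda)|+O(|\lambda|^3),$$
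where
$$\varphi(\lambda)=1-\theta+\theta y\lambda+\tfrac12\theta(K_j\Delta_j-y^2)\lambda^2 .$$
By Lemma 4.2(b), $\rho_j^{-1}\int\varphi^2d\nu$ is at least $1-O(j^{-1/2})$ times the variance of $\varphi$ under the normal law with mean $-Y_j/K_j$ and variance $1/(2K_j)$. This variance equals
$$\frac{(y+O(1/j))^2}{2K_j}+\frac{\theta^2(K_j\Delta_j-y^2)^2}{8K_j^2}.$$
If $|y|\ge j^{-1/4}$, the first term exceeds $\Delta_j^2/8$. Otherwise the second term is $\Delta_j^2/8+O(j^{-5/2})$. The cubic remainder has norm $O(j^{-3/2})\sqrt{\rho_j}$ in $L^2(\nu)$.

With $\kappa_j=\|Vr_j^\sharp\|^2/\rho_j\ge0$, Lemma 4.2(a) and (4.11) therefore give
$$\delta_j-\delta_{j+1}\ge\tfrac18\Delta_j^2+\kappa_j-O(j^{-5/2}+k^{-2}j^{-1}).\tag{4.12}$$

*Step 4: summation.* By (4.8),
$$\Delta_j=2(\delta_j+\delta_{j+1})+2(\eta_{j+2}-\eta_j)+O(j^{-2}).$$
Insert this and $\Delta_j^2/8\ge\Delta_j/(2j)-1/(2j^2)$ into (4.12), and multiply by $j^2$:
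$$j(j+1)\delta_{j+1}+j^2\kappa_j\le(j-1)j\,\delta_j+\tfrac12-j(\eta_{j+2}-\eta_j)+O(j^{-1/2}+jk^{-2}).\tag{4.13}$$
Sum from $j_0$ to $j$. After summation by parts, the terms with $\eta$ contribute $O(\sqrt j)$. Hence
$$\delta_{j+1}\le\frac1{2j}+\frac{Cj_0}{j^2}+O(j^{-3/2}+k^{-2}).\tag{4.14}$$

It follows that $\delta_{j+1}\le C/j$ and $\sum_{i=j_0}^j\delta_i\le\frac12\log(j/j_0)+C$. By (4.8),
$$K_{j+1}\le CK_{j_0}\,j/j_0\le C\Lambda^{1/2}j,$$
so $\delta_{j+1}K_{j+1}\le\Lambda$. By (4.9), $K_{j+1}\ge cj$. Together with Steps 1 and 2, this proves (4.7) at $j+1$.

From now on $\Lambda$ is fixed, and constants may depend on it.

*Proof of Theorem 2.1.* We have $cj\le K_j\le Cj$ for $j_0\le j\le j_*$, so (4.8) gives the residual estimate. For $j<j_0$ it follows by monotonicity.

Put $\hat x=k^2S^{1/2}x=T^{-1}b$, and define $\hat x_j$ likewise. For $j\ge j_0$ and $g=Fq_j$,
$$\hat x_j=\frac{1-g}z(T)\,b-G(I+\zeta T)^{-1}r_j .$$
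On $J$ we have $|1-g(\lambda)|\le C\min\{1,(\sqrt j+|t_j|)|\lambda|\}$. By Lemma 4.1, (4.8) and (4.10),
$$\|\hat x_j\|^2\le C(\sqrt j+|t_j|)\le C(\sqrt j+j\operatorname{Im}\zeta).$$
The iterates with $j<j_0$ are bounded.

For a lower bound on $\hat x$, take $f(z)=k\bigl(\sin(akz)/(akz)\bigr)^2$, with $a>0$ so small that $|f|\le k^2$ on $\mathcal E$. Lemma 4.1 gives
$$c\le|\langle b,f(T)b\rangle|=|\langle\hat x,T^*f(T)b\rangle|\le Ck^{-1/2}\|\hat x\| .$$
Thus $\|\hat x_j\|\le\frac12\|\hat x\|$ once the constant in the range of $j$ is small enough. ∎

**Remark 4.4.** The Faber preconditioner of degree one, combined with the CSL, replaces $\psi$ by $\psi(1-\zeta\psi/z_1)$ with $z_1>1$ [15, Appendix B]. This adds $\zeta(z_1-\zeta B)^{-1}$ to $B^{-1}$, which preserves the hypothesis of Lemma 3.1 because $\|\zeta B\|\le1$. Apart from the coefficient in (4.2), the special form of $\psi$ matters only in (4.10). Using $\operatorname{Im}\alpha_{jl}\le\Lambda$ there gives the conclusions of Theorem 2.1 for $j\le ck$.

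## 5. First-order absorbing boundary conditions

Without (2.1), we have to keep the whole residual away from the boundary. We first show that the free restart polynomials converge, and then compare the two iterations. In this section $\zeta=0$, so the free polynomials $p_j$ have real zeros.

### 5.1. Convergence of the free restart polynomials

**Proposition 5.1.** *For the free problem with $\zeta=0$ and $m\ge2$, the sequences $p_{2j}$ and $p_{2j+1}$ converge, and $j^{1/4}\|r_j\|$ tends to a positive limit.*

*Proof.* By (4.14), the bounded sequence $\log(\sqrt j\rho_j)$ is increasing up to summable errors, so it converges. Dividing (4.13) by $j$ and summing gives
$$\sum_jj\kappa_j\le C+\sum_j\Bigl(\frac1{2j}-\delta_j\Bigr)<\infty .$$

Let $Q_j=p_jp_{j+1}$. By (3.1),
$$\chi_j:=j^{3/2}\int(1-Q_j)^2d\mu_j=j^{3/2}(\varepsilon_j^2-\varepsilon_{j+1}^2),\qquad\text{so}\qquad\sum_{n\le j<2n}\chi_j\le C.\tag{5.1}$$
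If $\deg f\le m$ and $f(0)=0$, then $\int p_if\,d\mu_i=0$ for every $i$. Using this for $i=j,j+1,j+2$, we find
$$\int(p_j-p_{j+2})f\,d\mu_{j+2}=\int(1-Q_j)^2p_jf\,d\mu_j.\tag{5.2}$$
With $f=p_j-p_{j+2}$ and (4.3), this yields
$$|p_{j+2}-p_j|\le Cj^{3/2}\int(1-Q_j)^2|\lambda|\,d\mu_j .$$

We split the integral into three ranges.

- The range $|\lambda|\le j^{-1/3}$ contributes at most $Cj^{-1/3}\chi_j$.
- For $j^{-1/3}\le|\lambda|\le2\Lambda^{-5}$ we have $|q_j|\le C\exp(-cj^{1/3})$.
- On the remaining set, $F\le\frac12$ and the mass of $\mu_j$ is $O(j^{-3/2})$. Since $\theta=1+O(1/j)$, it contributes at most $C(j\kappa_j+j^{-2})$.

All three contributions are summable. ∎

### 5.2. Proof of Theorem 2.3

Let $b$ be the point source. The ellipses $\mathcal E_y$ now belong to the spectrum $J_0=[-1,4d/\omega^2-1]$ of $H_0$. The following substitute for (4.1) is proved in Appendix B.

**Lemma 5.2.** *For $T$ in (2.2) and large $k$, every polynomial $f$ satisfies $\|f(T)\|\le k^C\max|f|$, where the maximum is taken over $\mathcal E_{1/\sqrt k}$.*

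*Growth of the free polynomials.* Let $Q=\lim Q_j$. Surround its zeros by small disks on which $|Q|\le1/4$. Choose $i_0$ so that, for $i\ge i_0$, we have $|Q_i|\le1/3$ on these disks and all zeros of $p_i$ near $J_0$ lie in the concentric disks of half the radius. On the disks, $q_j$ decays exponentially.

Every subinterval $I\subset J_0$ satisfies $\mu_{i_0}(I)\ge c|I|^C$. Markov's inequality therefore gives $|q_j/q_{i_0}|\le Cj^C$ on $J_0$.

Let $y$ be small, let $z\in\mathcal E_y$ lie outside the disks, and let $\lambda$ be the nearest point of $J_0$. Then $|\operatorname{Im}z|\le Cy$ and $|\operatorname{Re}z-\lambda|\le Cy^2$. Since the zeros are real, $|p_i(z)|\le(1+Cy^2)|p_i(\lambda)|$ for $i\ge i_0$. Thus
$$\max_{\mathcal E_y}|q_j|\le Cj^Ce^{Cjy^2}.\tag{5.3}$$

*Comparison of the iterations.* Tildes mark quantities for (2.2). Let $n=\lfloor c_2k^{4/3}\rfloor$ and $\vartheta=\exp(-c_3k^2/n)$, where $c_3$ is small and independent of $c_2$. Put
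$$u_j=|\tilde p_j-p_j|,\qquad U_j=\sum_{i<j}u_i,\qquad\Theta_j=u_j+u_{j+1}+j^{-1/2}U_{j+2}.$$
By locality, $\Theta_j=0$ for $j\le ck$. Suppose that $\Theta_i\le\sqrt\vartheta$ for all $i\le j$, where $ck-1\le j\le n-2$.

Let $y=c_4k/n$ with $c_4$ small. For $j\le i\le j+2$, separate estimates outside and inside the disks give
$$\tilde q_i=q_i\bigl(1+O(U_i)\bigr)+O(e^{-ck})\quad\text{on }\mathcal E_y.\tag{5.4}$$
So $\tilde q_i$ also satisfies (5.3).

For $l\le m$, truncate the Chebyshev series of $z^l\tilde q_i$ at degree $\lfloor c_1k\rfloor$, so that the truncated part does not reach the boundary. By Lemma 5.2 and $y\gg k^{-1/2}$, the error is at most $k^C\exp(Cny^2-c_1ky/2)$. Consequently,
$$\langle T^l\tilde r_i,T^{l'}\tilde r_i\rangle=\int\lambda^{l+l'}|\tilde q_i|^2d\mu+O(\vartheta^2)\qquad(0\le l,l'\le m).\tag{5.5}$$

By (4.3) and (5.4), the normal equations for $\tilde p_i$ have smallest eigenvalue at least $cj^{-3/2}$. By (5.5) they are real up to $O(\vartheta^2)$. Hence $\tilde p_i$ is real up to $O(k^C\vartheta^2)$, and (5.2) holds for the $\tilde p_i$ and $|\tilde q_i|^2d\mu$ up to the same order.

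Subtract the two versions of (5.2). We have $|\tilde Q_j(\lambda)-Q_j(\lambda)|\le C(u_j+u_{j+1})|\lambda|$, $\int\lambda^2d\mu_j\le Cj^{-3/2}$ and $|p_{j+2}-p_j|\le C\chi_j$. The Cauchy–Schwarz inequality then gives
$$u_{j+2}\le u_j+C\bigl(\chi_jU_{j+2}+\sqrt{\chi_j}\,(u_j+u_{j+1})+(u_j+u_{j+1})^2\bigr)+k^C\vartheta^2 .$$
Since $\sqrt{\chi_j}\le\sqrt j\chi_j+j^{-1/2}$, it follows that
$$\Theta_{j+1}\le\bigl(1+C\sqrt j\chi_j+Cj^{-1/2}\bigr)\Theta_j+\vartheta .$$

By (5.1), $\Theta_{j+1}\le n\vartheta e^{C\sqrt n}$. This is at most $\sqrt\vartheta$ if $c_2$ is small, which closes the induction. Now (5.4) and (5.5) give $\|\tilde r_j\|=(1+o(1))\|r_j\|$ uniformly for $j\le n$. Proposition 5.1 completes the proof. ∎

## 6. Conclusions

For a localized source and a weak absorbing layer, restarted GMRES follows the law $\|r_j\|\asymp j^{-1/4}$ for every fixed $m\ge2$, throughout the range of Theorem 2.1. With a definite real shift or no preconditioner, this phase lasts at least $ck^2/\log k$ cycles. In the setting of Proposition 2.2, restarting therefore costs a factor of at least $k/\log^2k$, up to a constant. Formula (4.10) identifies the role of the complex shift: every iteration adds $\operatorname{Im}\zeta$ to the coefficient that translates the residual.

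The results are asymptotic in $k$ for fixed $m$, and they assume exact inversion of the preconditioner. We have not addressed upper bounds of order $k/\operatorname{Im}\zeta$. Perfectly matched layers violate (2.1) and are not covered. For first-order absorbing boundary conditions we obtain the exponent $4/3$, and we do not know whether it can be raised to $2$.

## Appendix A. Proof of Proposition 2.2

Let $v\in\ell^2(\mathbb Z^d)$ be supported within distance $Ck$ of the origin. Integration by parts on the torus gives
$$\int|\nabla\lambda|^2|\hat v|^2=-\int\lambda\operatorname{div}\bigl(|\hat v|^2\nabla\lambda\bigr)\le Ck\|H_0v\|\,\|v\| .$$
Since $\lambda^2+|\nabla\lambda|^2\ge c$, we get $\|v\|\le Ck\|H_0v\|$.

Let $Tu=f$. Taking imaginary parts gives $\|D^{1/2}u\|^2\le k\|f\|\|u\|$. Choose $\phi\in C_c^\infty(\Omega)$ equal to one outside a thin boundary strip on a neighborhood of which $\gamma\ge c$. Then
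$$\|H_0(\phi u)\|\le C\|f\|+Ck^{-1}\|D^{1/2}u\|.$$
Hence $\|u\|\le Ck\|f\|+C\|D^{1/2}u\|$, and so $\|u\|\le Ck\|f\|$.

It follows that $\|B\|\|B^{-1}\|\le Ck$. Lemma 3.1(c) then gives $\rho_{j+1}\le(1-ck^{-2})\rho_j$.

By (3.3), $U=I-(2X-X^2)/9$ is a contraction. The mean $n^{-1}\sum_{l<n}U^l$ is a residual polynomial in $B$ of degree less than $2n$. Its norm is at most $2n^{-1}\|(I-U)^{-1}\|\le Ck/n$, which proves the claim for full GMRES. ∎

## Appendix B. Proof of Lemma 5.2

Let $z=2-2\cos\xi$ with $\operatorname{Im}\xi\ge k^{-1/2}$. The first column of $(H_1-z)^{-1}$ has the entries
$$-\frac{\cos((N-l)\xi)}{2\sin\xi\,\sin N\xi},\qquad l=0,\dots,N,$$
and the last column is its reflection. The $2\times2$ matrix in the Woodbury formula for $(T_1-z)^{-1}$ is therefore
$$(1+\omega/\sin\xi)I+O(e^{-c\sqrt k}).$$
As $\omega<1$, the zeros of $\sin\xi+\omega$ are real and simple, so $|1+\omega/\sin\xi|\ge ck^{-1/2}$.

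Thus the spectrum of $T_1$ lies inside the ellipse $\operatorname{Im}\xi=k^{-1/2}$, and the resolvent on this ellipse is bounded by $k^C$. Represent $f(T)$ by a $d$-fold Cauchy integral over it. By convexity, the arguments $\omega^{-2}(z_1+\dots+z_d)-1$ lie in $\mathcal E_{1/\sqrt k}$, which proves the lemma. ∎
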